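\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}

\title{On the existence of confidence intervals of finite \\ expected width under truncation and in \\ life-tests with time constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals obtained by pivoting a cumulative distribution function (CDF) may have infinite expected width when the data are truncated or come from a life-test with a time limit. We ask when any method can avoid this. For one observation from a location family truncated to a bounded interval, we assume only that the baseline density is positive and continuous. We prove that an interval of a given level above $1/2$ and of finite expected width exists if and only if the decreasing envelopes of the mean excess functions of both tails are integrable. The threshold $1/2$ cannot be lowered, and above it the convex hull of the pivotal confidence set succeeds whenever any interval does. For log-concave tails, a criterion of the same form holds for all sample sizes and levels. We deduce corresponding criteria for conditional inference on a scale parameter under type-I censoring, when the lifetime CDF is bounded by a power near zero. Finally, we consider exponential lifetimes with mean $\theta$ and an independent random time limit. Conditionally on at least one failure, the slowest growth of the expected duration that permits level $1-\alpha$ and finite expected width has exact order $\alpha^{-\log^*\theta}$, where $\log^*$ is the iterated logarithm.
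\end{abstract}

\section{Introduction}

Let $Y$ be a statistic with continuous CDF $F(y;\theta)$, and let $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=\alpha<1$. Since $F(Y;\theta)$ is uniformly distributed, the set
\begin{equation}\label{pivot set}
\{\theta:\ \alpha_2\leqslant F(Y;\theta)\leqslant 1-\alpha_1\}
\end{equation}
covers $\theta$ with probability exactly $1-\alpha$. This construction is known as pivoting the CDF (Barlow et al., 1968; Casella and Berger, 2002). It is normally used under two conditions:
\begin{enumerate}
\item[I.] $F(y;\theta)$ is nonincreasing in $\theta$, so that \eqref{pivot set} is an interval;
\item[II.] $F(y;\theta)$ takes every value in $(0,1)$ as $\theta$ varies, so that this interval is nonempty and bounded.
\end{enumerate}
We write $I^*$ for the convex hull of \eqref{pivot set}. Its coverage probability is always at least $1-\alpha$, and it equals $1-\alpha$ under condition I.

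The method underlies much of the work on exact inference from life-tests. Suppose that $n$ items with exponential lifetimes of mean $\theta$ are observed until time $T$, and that inference is conditional on the number $D$ of failures being at least $d_0\geqslant1$. Balakrishnan, Cramer and Iliopoulos (2014) discovered that condition II fails for the maximum likelihood estimator (MLE), whatever $n$ and $d_0$ are. They extended the method so as to retain exact coverage, and found that the resulting interval has infinite expected width. Their discussion raises two issues. They suggest that, in such tests, correct coverage cannot be reconciled satisfactorily with finite expected width. They also ask whether truncation always creates difficulties, and they point to the tails of the baseline distribution: condition II survives truncation for the normal location family but not for the logistic one.

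Some parts of the picture are known. If the distributions converge in total variation to a dominated limit as $\theta\uparrow\infty$, the argument of Gleser and Hwang (1987) and Dufour (1997) shows that every confidence interval is unbounded with positive probability. That argument applies to the exponential and logistic examples. Condition II does not guarantee finite expected width either. Kivaranovic and Leeb (2021) proved that $I^*$ has infinite expected width for a normal observation truncated from above or from below. Theirs is the closest result to ours, and it concerns a particular baseline and a particular construction. In the normal model, randomizing the truncation as in Tian and Taylor (2018) restores a bounded width (Kivaranovic and Leeb, 2020). We know of no earlier necessary and sufficient condition on the baseline.

Our main result is such a condition. Take one observation from a location family truncated to a bounded interval, with any positive continuous baseline density, and let $\alpha<1/2$. Then some interval of level $1-\alpha$ has finite expected width if and only if
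\begin{equation}\label{criterion}
\int_0^\infty \sup_{s\geqslant t}m(s)\dd t<\infty
\end{equation}
holds for the mean excess function $m$ of each tail, and in that case $I^*$ is such an interval. We assume neither condition I nor unimodality nor any regularity of the tails. The statement is false for $\alpha>1/2$ in the class of possibly randomized intervals that we consider. For $n$ observations and log-concave tails, the integrand is raised to the power $n$ and every level is allowed.

In the log-concave case, necessity follows from a comparison of two parameter values at a time, in the manner of Pratt (1961). For a general baseline, two members of the truncated family can be almost mutually singular, and such comparisons are too weak. We therefore compare mixtures, a device familiar from Le Cam (1973). The key observation is that exponential weights on $\theta$ produce mixtures close to an exponential density, however irregular the baseline is. Two distant ranges of $\theta$ can then produce nearly the same data, and an interval has to contain everything between them.

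Section \ref{truncation} treats truncated location families. Section \ref{type-I} applies the results to type-I censoring with a general lifetime distribution. Section \ref{other} returns to exponential lifetimes and determines how far a time limit that is independent of the failures must be relaxed. Section \ref{discussion} comments on the scope of the results.

\section{Confidence intervals for a truncated location family}
\label{truncation}

Throughout, an interval $I$ may be empty or unbounded, and it may depend on an auxiliary random variable independent of the data. It has level $1-\alpha$, where $0<\alpha<1$, if $\P_\theta(\theta\in I)\geqslant1-\alpha$ for all $\theta$. Its width is $|I|$, and we put $\sup\varnothing=-\infty$ and $\inf\varnothing=\infty$.

Let $F_0$ have a positive continuous density $f_0$ on $\mathbb R$. Let $Y_1,\ldots,Y_n$ be a random sample from $F_0(y-\theta)$, $\theta\in\mathbb R$, truncated to $(T_1,T_2)$, where $-\infty\leqslant T_1<T_2<\infty$. In this section $F(y;\theta)$ is the CDF of the sample mean $\bar Y$. If $f_0$ is log-concave, the truncated family has a monotone likelihood ratio, so condition I holds and $I^*$ is exact. The mean excess functions of the two tails, which may be infinite, are
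\[
m_L(s)=\frac{1}{F_0(-s)}\int_{-\infty}^{-s}F_0(x)\dd x,\qquad
m_R(s)=\frac{1}{1-F_0(s)}\int_s^\infty\{1-F_0(x)\}\dd x .
\]
Their envelopes are
\[
\rho_L(t)=\min\Big\{1,\sup_{s\geqslant t}m_L(s)\Big\},\qquad \rho_R(t)=\min\Big\{1,\sup_{s\geqslant t}m_R(s)\Big\}.
\]
The cap at $1$ does not affect integrability on $(0,\infty)$. To include one-sided truncation, we use the assumption
\begin{enumerate}
\item[(A)] $T_1>-\infty$, or $F_0(x)=O(e^{\varepsilon x})$ as $x\downarrow-\infty$ for some $\varepsilon>0$.
\end{enumerate}

We study large values of $\theta$, which involve the left tail of $F_0$. When $T_1>-\infty$, the corresponding statements for $\theta\downarrow-\infty$ follow by reflection. Translate so that $T_2=0$, and put
\[
\ell=-T_1\in(0,\infty],\quad S(x)=F_0(-x),\quad f(x)=f_0(-x),\quad m=m_L,\quad \rho=\rho_L .
\]
Then $m$ is the mean residual life function of the survival function $S$, and $R_i=-Y_i$ has density
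\begin{equation}\label{density}
\frac{f(\theta+r)}{N(\theta)},\quad 0<r<\ell,\qquad\mbox{where } N(\theta)=S(\theta)-S(\theta+\ell).
\end{equation}
For fixed $\theta$, this density is bounded away from $0$ and $\infty$ on bounded subsets of $(0,\ell)$. Truncation at $\ell$ can only reduce the mean, so $\E_\theta R_i\leqslant m(\theta)$. Markov's inequality gives
\begin{equation}\label{markov}
\frac{S(\theta+r)}{S(\theta)}\leqslant\frac{m(\theta)}{r},\qquad F(-r;\theta)\leqslant\frac{m(\theta)}{r},\qquad r>0.
\end{equation}

\begin{lemma}\label{flat}
(a) If $0<\delta<\rho(t)/2$, there is $x\geqslant t$ with $S(x+\delta)>S(x)/2$.

(b) Assume (A) and let $\eta>0$. There is a finite $M\leqslant\ell$ with the following property. For every $t$, and $\delta=\min\{1,\ell\}\rho(t)/3$, there is $a\geqslant t$ such that, for all $\theta\in[a,a+\delta]$ and $r\geqslant0$,
\begin{equation}\label{flat bounds}
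S(a+r)-S(a+r+\delta)\leqslant3N(\theta),\qquad \P_\theta(R_1\geqslant M)\leqslant\eta .
\end{equation}
\end{lemma}
\begin{proof}
(a) Otherwise $S(s+k\delta)\leqslant2^{-k}S(s)$ for all $s\geqslant t$ and $k\geqslant0$. Then $m(s)\leqslant2\delta$ for all $s\geqslant t$, which contradicts $\rho(t)>2\delta$.

(b) Take $x$ from part (a). Suppose first that $\ell<\infty$, and let $M=\ell$. For $k\geqslant0$, let $w_k$ be the integral of $f$ over the cell $(x+k\delta,x+(k+1)\delta)$. Since $\sum_{k\geqslant1}w_k>\frac12\sum_{k\geqslant0}w_k$, some $k$ satisfies $w_{k+1}>w_k/2$. Let $j$ maximize $w_j$ over $j\geqslant k+1$. Then $w_{j-1}\leqslant2w_j$, and $w_i\leqslant w_j$ for $i\geqslant j$. Put $a=x+(j-1)\delta$. An interval of length $\delta$ in $[a,\infty)$ meets at most two consecutive cells, so its mass is at most $3w_j$. For $\theta\in[a,a+\delta]$, the interval $(\theta,\theta+\ell)$ contains cell $j$, so $N(\theta)\geqslant w_j$. This proves \eqref{flat bounds}.

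Now let $\ell=\infty$. By (A), there is $\varepsilon\in(0,1]$ with $e^{\varepsilon z}S(z)\to0$ as $z\uparrow\infty$. Let $b$ maximize $e^{\varepsilon z}S(z)$ over $z\geqslant x+\delta$. If $b\leqslant x+2\delta$, put $a=x$. Otherwise put $a=b-\delta$, and note that $S(a)\leqslant e^{\varepsilon\delta}S(b)\leqslant2S(b)$. In both cases,
\[
S(a)\leqslant2S(a+\delta),\qquad a+\delta\leqslant b\leqslant a+2\delta .
\]
For $\theta\in[a,a+\delta]$ we have $N(\theta)=S(\theta)\geqslant S(a)/2$, which gives the first bound. For $M\geqslant1$,
\[
\P_\theta(R_1\geqslant M)\leqslant\frac{S(b+M-1)}{S(b)}\leqslant e^{-\varepsilon(M-1)},
\]
and this is at most $\eta$ for a suitable $M$ not depending on $t$.
\end{proof}

The first theorem shows that, up to a constant factor, no interval has an upper endpoint with a lighter tail than that of $I^*$.

\begin{theorem}\label{tail}
Fix $\theta_0\in\mathbb R$.

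(a) Assume (A), and assume that $n=1$ or that $f_0$ is nondecreasing on a left half-line. If $\P_\theta(\theta\in I)\geqslant1-\alpha$ for all large $\theta$, there is $c>0$ such that
\[
\P_{\theta_0}(\sup I>t)\geqslant c\,\rho(t)^n\quad\mbox{for all large $t$}.
\]

(b) There is $C<\infty$ such that $\P_{\theta_0}(\sup I^*>t)\leqslant C\rho(t)^n$ for all $t$.
\end{theorem}
\begin{proof}
(a) Apply Lemma \ref{flat}(b) with $\eta=(1-\alpha)/(2n)$ and $t$ large. If $n=1$, give $\theta$ the uniform distribution on $(a,a+\delta)$. The resulting density of $R_1$ is
\[
\frac1\delta\int_a^{a+\delta}\frac{f(\theta+r)}{N(\theta)}\dd\theta
\leqslant\frac{S(a+r)-S(a+r+\delta)}{\delta\,\min_{[a,a+\delta]}N}\leqslant\frac3\delta .
\]
If instead $f$ is nonincreasing on $[t,\infty)$, take $\theta=a+\delta$. Then
\[
f(\theta+r)\leqslant\{S(a)-S(a+\delta)\}/\delta\leqslant3N(\theta)/\delta .
\]
In either case, some mixture of the laws of $R=(R_1,\ldots,R_n)$ over $\theta>t$ has density at most $(3/\delta)^n$ and gives mass at least $1-n\eta$ to $(0,M)^n$. Under this mixture, $\sup I>t$ has probability at least $1-\alpha$. Hence
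\[
\int_{(0,M)^n}\P(\sup I>t\,|\,R=r)\dd r\geqslant\frac{1-\alpha}{2}\Big(\frac\delta3\Big)^n .
\]
The claim follows because the density of $R$ under $\theta_0$ is bounded below on $(0,M)^n$.

(b) We may assume that $\rho(t)<1$. If $\sup I^*>t$, then $F(\bar Y;\theta)\geqslant\alpha_2$ for some $\theta>t$. By \eqref{markov}, $-\bar Y\leqslant\rho(t)/\alpha_2$, so every $R_i$ is at most $n\rho(t)/\alpha_2$. Under $\theta_0$, this event has probability at most $C\rho(t)^n$.
\end{proof}

\begin{corollary}\label{bounded}
Under the assumptions on the model in Theorem \ref{tail}(a), the following are equivalent:
\begin{enumerate}
\item[(i)] some interval of some positive level is almost surely bounded above;
\item[(ii)] $\rho(t)\to0$ as $t\uparrow\infty$;
\item[(iii)] $F_0(x-r)/F_0(x)\to0$ as $x\downarrow-\infty$, for every $r>0$;
\item[(iv)] $F(y;\theta)\to0$ as $\theta\uparrow\infty$, for every $y<T_2$.
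\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{tail}(a) shows that (i) implies (ii). By \eqref{markov}, (ii) implies (iii) and (iv). By Lemma \ref{flat}(a), (iii) implies (ii). Under (iv), $I^*$ is bounded above.
\end{proof}

Thus, under these assumptions, a failure of the limit (iv) required by condition II cannot be repaired by changing the method. The equivalence of (ii) and (iii) did not use the assumptions. When (A) is dropped, exactly one further class of baselines admits bounded upper endpoints at all levels.

\begin{proposition}\label{long}
Let $T_1=-\infty$ and $n=1$. Intervals that are almost surely bounded above exist at every level if and only if either Corollary \ref{bounded}(iii) holds or $F_0(x-r)/F_0(x)\to1$ as $x\downarrow-\infty$, for every $r>0$.
\end{proposition}
\begin{proof}
In the two stated cases, $F(y;\theta)=S(\theta-y)/S(\theta)$ tends to $0$ or to $1$ as $\theta\uparrow\infty$, so $I^*$ is bounded above.

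Suppose that neither case holds, and put $\delta=\lim_{t\uparrow\infty}\rho(t)/3>0$. The ratio $S(z+\delta)/S(z)$ does not tend to $1$. So there is $\eta\in(0,1/2)$ such that it is at most $(1-\eta)^2$ for arbitrarily large $z$. Given $t$, take $x\geqslant t$ from Lemma \ref{flat}(a), and let $u_k=S(x+(k+1)\delta)/S(x+k\delta)$. Then $u_0>1/2$. Every interval of length $\delta$ beyond $x$ is covered by two consecutive closed cells, so there is a first $j\geqslant1$ with $u_j\leqslant1-\eta$. It satisfies $u_{j-1}>1/2$.

Put $a=x+(j-1)\delta$, and give $\theta$ the uniform distribution on $(a,a+\delta)$. The resulting density of $R_1$ is at most $S(a)/\{\delta S(a+\delta)\}\leqslant2/\delta$, and it gives mass at least $1-u_j\geqslant\eta$ to $(0,2\delta)$. Let $\alpha<\eta$, and let $I$ have coverage at least $1-\alpha$ for all large $\theta$. For all large $t$,
\[
\int_0^{2\delta}\P(\sup I>t\,|\,R_1=r)\dd r\geqslant(\eta-\alpha)\delta/2 .
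\]
Letting $t\uparrow\infty$ shows that $\sup I=\infty$ with positive probability.
\end{proof}

Theorem \ref{tail} does not by itself bound the width from below, since an interval may be both remote and short. The next lemma excludes this possibility. It is the main step of the paper, and its weight $e^{\beta t}$ will be needed for scale parameters.

\begin{lemma}\label{width lemma}
Assume (A). Assume also that $n=1$ and $\alpha<1/2$, or that $f_0$ is log-concave on a left half-line. Let $\P_\theta(\theta\in I)\geqslant1-\alpha$ for all $\theta\geqslant t_1$. Then, for every $\beta\geqslant0$ and every $\theta_0$,
\[
\int_0^\infty e^{\beta t}\rho(t)^n\dd t=\infty\quad\mbox{implies}\quad \E_{\theta_0}\int_I e^{\beta t}\dd t=\infty .
\]
\end{lemma}
\begin{proof}
A log-concave tail is eventually monotone, so Theorem \ref{tail}(a) applies in both cases. If $\rho$ does not tend to zero, then $\sup I=\infty$ with positive probability and we are done. Assume therefore that $\rho(t)\to0$, and put $M=\min\{1,\ell\}$. Then $\P_\theta(R_1\geqslant M)\to0$ as $\theta\uparrow\infty$. By \eqref{markov}, $N(\theta)\geqslant S(\theta)/2$ for large $\theta$, and $S$ decreases faster than any exponential. Below, $t$ is large.

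Suppose first that the tail is log-concave. On $[t,\infty)$, the density $f$ is nonincreasing and the hazard rate $h=f/S$ is nondecreasing, so $\rho(t)\leqslant1/h(t)$. The density \eqref{density} at $\theta=t$ is thus at most $2h(t)\leqslant2/\rho(t)$. As in the proof of Theorem \ref{tail}(a), we get $\P_{\theta_0}(t\in I)\geqslant c\rho(t)^n$. Fubini's theorem gives the result.

Now let $n=1$ and $\alpha<1/2$. Fix $K>2$ so large that
\[
\kappa=\min\Big\{\frac{K-1}{K+2},\,1-2e^{-K/2}\Big\}
\quad\mbox{satisfies}\quad
2\eta:=\kappa(1-e^{-K/2})-2\alpha>0 .
\]
Put $\delta=\rho(t)/3<M$, $d=\delta/K$ and $\lambda=1/d$. Let $p(r)$ be the conditional probability, given $R_1=r$, that $I$ meets $[t-d,t]$. We claim that
\begin{equation}\label{local}
\int_0^Mp(r)\dd r\geqslant d\,\min\Big\{\frac1{8K},\,\eta\Big\}.
\end{equation}

\smallskip\noindent
{\it Case 1: $S(t-d)\leqslant KS(t)$.} Give $\theta$ the uniform distribution on $[t-d,t]$. The resulting density of $R_1$ is at most $2S(t-d)/\{dS(t)\}\leqslant2K/d$. Under it, $p(R_1)$ has mean at least $1-\alpha>1/2$, while $R_1\geqslant M$ has probability at most $1/4$. This gives \eqref{local}.

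\smallskip\noindent
{\it Case 2: $S(t-d)>KS(t)$.} Let $\nu$ be the finite measure with density $e^{\lambda x}f(x)$. For a half-line $J$, give $\theta$ the density proportional to $e^{\lambda\theta}N(\theta)$ on $J$. By \eqref{density}, the resulting density of $R_1$ is
\begin{equation}\label{tilt}
q_J(r)=\frac{e^{-\lambda r}\nu(J+r)}{c_J},\quad 0<r<\ell,\qquad c_J=\int_0^\ell e^{-\lambda r}\nu(J+r)\dd r .
\end{equation}
We find two half-lines, one on each side of $t$, for which $q_J$ is close to $\lambda e^{-\lambda r}$.

Take $J_1=(-\infty,t]$. Then $\nu(J_1+r)\geqslant\nu(J_1)$, and Fubini's theorem gives
\[
c_{J_1}\leqslant\int_0^\infty e^{-\lambda r}\nu(J_1+r)\dd r=\frac{\nu(J_1)+e^{\lambda t}S(t)}{\lambda}.
\]
Moreover,
\[
\nu(J_1)\geqslant e^{\lambda(t-d)}\{S(t-d)-S(t)\}\geqslant\frac{K-1}{3}\,e^{\lambda t}S(t).
\]
Hence $q_{J_1}(r)\geqslant\kappa\lambda e^{-\lambda r}$ on $(0,\ell)$.

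Next, Lemma \ref{flat}(a) provides $a\geqslant t$ with $S(a+\delta)>S(a)/2$. Take $J_2=[a,\infty)$. Then $c_{J_2}\leqslant\nu(J_2)/\lambda$, and
\[
\frac{\nu([a,a+\delta/2])}{\nu(J_2)}\leqslant\frac{e^{\lambda(a+\delta/2)}S(a)}{e^{\lambda(a+\delta)}S(a+\delta)}\leqslant2e^{-K/2}.
\]
Hence $q_{J_2}(r)\geqslant\kappa\lambda e^{-\lambda r}$ on $(0,\delta/2)$.

Both densities therefore dominate the function $g$ that equals $\kappa\lambda e^{-\lambda r}$ on $(0,\delta/2)$ and vanishes elsewhere. Its integral is $2\alpha+2\eta$. For $t\geqslant t_1+2$, the mixing distribution on $J_1$ gives $(-\infty,t_1)$ mass at most
\[
\frac{\lambda^{-1}e^{\lambda t_1}}{e^{\lambda(t_1+1)}\min_{[t_1+1,t_1+2]}N}.
\]
This is below $\eta$ for large $t$, because $\lambda\to\infty$. So $I$ misses $J_1$ with probability at most $\alpha+\eta$ under $q_{J_1}$, and it misses $J_2$ with probability at most $\alpha$ under $q_{J_2}$. An interval that meets both half-lines contains $t$. Consequently,
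\[
\int pg\geqslant\int g-(\alpha+\eta)-\alpha=\eta .
\]
Since $g\leqslant1/d$, this proves \eqref{local}.

\smallskip
By \eqref{local}, there is $c>0$ such that, for all large $t$, $I$ meets $[t-\rho(t),t]$ with $\P_{\theta_0}$-probability at least $c\rho(t)$. On that event, either $t\in I$ or $t-\rho(t)\leqslant\sup I\leqslant t$. Integration over $t\in[k,k+1]$, for a large integer $k$, gives
\[
\E_{\theta_0}\big|I\cap[k,k+1]\big|\geqslant c\rho(k+1)-\pi_k\rho(k),
\]
where $\pi_k=\P_{\theta_0}(k-1\leqslant\sup I\leqslant k+1)\to0$. Choose $k_0$ such that this inequality and $\pi_k\leqslant ce^{-\beta}/2$ hold for $k\geqslant k_0$. Then
\[
\sum_{k=k_0}^{k_1}e^{\beta k}\,\E_{\theta_0}\big|I\cap[k,k+1]\big|
\geqslant\frac{ce^{-\beta}}2\sum_{k=k_0+1}^{k_1}e^{\beta k}\rho(k)-e^{\beta k_0}.
\]
Since $\rho$ is monotone, the hypothesis implies that the right-hand side tends to infinity with $k_1$.
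\end{proof}

\begin{theorem}\label{main}
Assume (A) and one of the following:
\begin{enumerate}
\item[(1)] $n=1$ and $\alpha<1/2$;
\item[(2)] $f_0$ is log-concave on a left half-line and, if $T_1>-\infty$, also on a right half-line.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item[(i)] some interval of level $1-\alpha$ has finite expected width at some $\theta$;
\item[(ii)] $I^*$ has finite expected width at every $\theta$;
\item[(iii)] $\int_0^\infty\rho_L(t)^n\dd t<\infty$ and, if $T_1>-\infty$, also $\int_0^\infty\rho_R(t)^n\dd t<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Lemma \ref{width lemma} with $\beta=0$, together with its reflection, shows that (i) implies (iii).

Assume (iii). By Theorem \ref{tail}(b), the positive part of $\sup I^*$ is integrable. If $T_1>-\infty$, reflection shows that the negative part of $\inf I^*$ is integrable too. If $T_1=-\infty$, each $Y_i$ is stochastically smaller than an untruncated observation. Choose $q$ such that the mean of $n$ observations from $F_0$ is at most $q$ with probability greater than $1-\alpha_1$. Then $F(y;\theta)>1-\alpha_1$ for $\theta\leqslant y-q$, so $\inf I^*\geqslant\bar Y-q$. The last variable is integrable by (A). In both cases (ii) follows.
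\end{proof}

For a bounded truncation interval, case (1) is the criterion \eqref{criterion}. As an illustration, let $f_0(x)\propto\exp(-|x|^b)$, $b>0$, with $T_1>-\infty$. Here $m(t)$ has order $t^{1-b}$. If $b\leqslant1$, every interval is unbounded with positive probability. If $b>1$, then $I^*$ is bounded, and finite expected width is possible exactly when $n(b-1)>1$. For one observation, the normal distribution has the lightest tail in this family for which it is impossible.

The next two remarks show that the restrictions in case (1) are needed.

\begin{remark}\label{half}
For every $\alpha>1/2$, the equivalence can fail with $n=1$. Let $\ell=1$, $s_1=2$ and $s_{k+1}=e^{2s_k}$. On $(0,\infty)$, choose a positive continuous hazard rate $h=f/S$ with $h(x)\leqslant e^x$. Let it equal $e^x$ outside the intervals $[s_k,s_k+1/s_k]$ and have integral at most $1$ over each of them. Choose the other tail so that $\rho_R$ is integrable. Since $m(s_k)\geqslant1/(es_k)$, the function $\rho_L$ is not integrable.

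As $\theta\uparrow\infty$ outside the intervals $[s_k-1,s_k+1]$, we have $\P_\theta(R_1\leqslant e^{-\theta/2})\to1$. Uniformly over $\theta\in[s_k-1,s_k+1]$, we have $\P_\theta(2/s_{k+1}<R_1\leqslant2/s_k)\to1$ as $k\to\infty$. Let $L$ be a lower confidence limit of level close to one whose negative part is integrable, as provided by the reflection of Theorem \ref{tail}(b). Toss a fair coin. On heads, report $[L,\,C-2\log R_1]$ with $C$ large. On tails, report $[s_k-1,s_k+1]$, where $2/s_{k+1}<R_1\leqslant2/s_k$. This interval has finite expected width, and it can be given any level below $1/2$.
\end{remark}

\begin{remark}\label{two}
For $n=2$, the equivalence can fail without a shape assumption. Let $\ell=1$. For $k\in\mathbb Z$, let $F_0$ give the cell $[k/2-1/4,k/2+1/4]$ mass proportional to $2^{-|k|}$. Place all but a fraction at most $2^{-|k|}$ of this mass within $2^{-|k|-2}$ of $k/2$. Neither envelope tends to zero, because the tails decrease only exponentially.

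Let $\Delta$ be the distance from $Y_1-Y_2$ to $\frac12\mathbb Z$. An open interval of length one contains the interior of some cell and meets at most three cells. It follows that $\P_\theta(\Delta\leqslant C4^{-|\theta|})\geqslant1-\alpha$ for all $\theta$ if $C$ is large. Thus $\{\theta:\Delta\leqslant C4^{-|\theta|}\}$ is an interval of level $1-\alpha$. Its width $2\log_4(C/\Delta)$ has finite mean, since $\Delta$ has a bounded density under each $\theta$.
\end{remark}

\section{Type-I censoring with general lifetimes}
\label{type-I}

Let $X_1,\ldots,X_n$ be independent lifetimes with CDF $G(x/\theta)$, $\theta>0$, where $G$ is known and has a positive continuous density on $(0,\infty)$. They are observed until a fixed time $T$, and $D$ of them fail by then. Fix $1\leqslant d_0\leqslant n$. In this section, levels and expected widths are conditional on $D\geqslant d_0$. We form $I^*$ from the conditional CDF of the total time on test,
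\[
Y=\sum_{i=1}^n\min\{X_i,T\}.
\]
The role of the envelope is played by
\[
\psi(x)=\min\bigg\{1,\ \sup_{0<z\leqslant x}\frac1{G(z)}\int_0^z\frac{G(v)}v\dd v\bigg\}.
\]
Recall that $G$ is slowly (resp., rapidly) varying at zero if $G(cx)/G(x)$ tends to $1$ (resp., $0$) as $x\downarrow0$, for every $c\in(0,1)$.

\begin{theorem}\label{life}
(a) Let $d_0=1$. Almost surely bounded intervals for $\theta$ exist at every level if and only if $G$ is slowly or rapidly varying at zero.

(b) Assume one of the following:
\begin{enumerate}
\item[(1)] $d_0=1$, $\alpha<1/2$, and $G(x)=O(x^\varepsilon)$ as $x\downarrow0$ for some $\varepsilon>0$;
\item[(2)] the density of $\log X_1$ is log-concave on a left half-line.
\end{enumerate}
Then an almost surely bounded interval of level $1-\alpha$ exists if and only if $G$ is rapidly varying at zero. An interval of level $1-\alpha$ with finite expected width at some $\theta$ exists if and only if
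\begin{equation}\label{life criterion}
\int_0^1\frac{\psi(x)^{d_0}}{x^2}\dd x<\infty .
\end{equation}
In each case, if such an interval exists, then $I^*$ has the property at every $\theta$.
\end{theorem}
\begin{proof}
Put $F_0(v)=G(e^v)$ and $\vartheta=\log(\theta/T)$. Given $D=d$, the values $\log(X_i/T)$ of the failed items form a sample of size $d$ from the model of Section \ref{truncation}, with parameter $\vartheta$, $T_1=-\infty$ and $T_2=0$. We have $\rho(t)=\psi(e^{-t})$. So $G$ is rapidly varying if and only if $\rho(t)\to0$, and the integral in \eqref{life criterion} equals $\int_0^\infty e^t\rho(t)^{d_0}\dd t$. Each of (1) and (2) implies (A).

We first prove necessity. Since $D$ is binomial with success probability $G(T/\theta)$, we have $\P_\theta(D=d_0|D\geqslant d_0)\to1$ as $\theta\uparrow\infty$. Take an interval of level $1-\alpha$, restrict it to the event $D=d_0$, and express it in terms of $\vartheta$. For any $\alpha'\in(\alpha,1)$, this gives an interval based on $d_0$ truncated observations whose coverage is at least $1-\alpha'$ for all large $\vartheta$. Under (1) we take $\alpha'<1/2$. The event $D=d_0$ has positive probability under every $\theta$. The three necessity statements now follow, in order, from the proof of Proposition \ref{long}, from Theorem \ref{tail}(a), and from Lemma \ref{width lemma} with $\beta=1$.

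For sufficiency, the inequality $T-x\leqslant T\log(T/x)$ gives
\[
\E_\theta(nT-Y\,|\,D\geqslant d_0)\leqslant nT\,m(\vartheta).
\]
Suppose that $\psi(T/u)<1$ and $\sup I^*>u$. As in Theorem \ref{tail}(b), Markov's inequality yields $nT-Y\leqslant nT\psi(T/u)/\alpha_2$. At least $d_0$ lifetimes must then lie within this distance of $T$. The lifetime density is bounded near $T$, so for every $\theta_0$ there is $C$ such that
\[
\P_{\theta_0}(\sup I^*>u\,|\,D\geqslant d_0)\leqslant C\psi(T/u)^{d_0},\qquad u>0.
\]
Thus $I^*\subset(0,\infty)$ is almost surely bounded when $G$ is rapidly varying, and it has finite expected width under \eqref{life criterion}.

Finally, let $d_0=1$ and let $G$ be slowly varying. As $\theta\uparrow\infty$, conditionally on $D\geqslant1$, we have $D\to1$ and $\min_iX_i\to0$ in probability, so $Y\to(n-1)T$. The conditional CDF of $Y$ therefore tends to $0$ or $1$ at every $y\neq(n-1)T$. Hence $I^*$ is almost surely bounded.
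\end{proof}

The criteria involve neither $n$ nor $T$. The common lifetime models below, with known shape parameters, all satisfy (2). In each of them, $\psi(x)$ has the order of $G(x)/\{xG'(x)\}$ as $x\downarrow0$. This follows from the bounds $(1-e^{-h(t+1)})/h(t+1)\leqslant m(t)\leqslant1/h(t)$, valid when the hazard rate $h$ is nondecreasing on $[t,\infty)$. Theorem \ref{life} then gives the following, at every level.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Lifetime distribution & Order of & Bounded & Finite expected \\[-1ex]
 & $\psi(x)$ & interval & width \\ \hline
Exponential, gamma & $1$ & never & never \\
Weibull, log-logistic & $1$ & never & never \\
Lognormal & $1/\log(1/x)$ & all $d_0$ & never \\
Inverse Gaussian & $x$ & all $d_0$ & iff $d_0\geqslant2$ \\
Birnbaum--Saunders & $x$ & all $d_0$ & iff $d_0\geqslant2$ \\
Fr\'echet with shape $b$ & $x^b$ & all $d_0$ & iff $d_0>1/b$ \\ \hline
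\end{tabular}
\end{center}

\begin{remark}
If the density of $\log X_1$ is log-concave on all of $\mathbb R$, then $I^*$ is exact. Indeed, the conditional density $p_\theta$ of the ordered lifetimes is proportional to $\prod_iG'(x_i/\theta)$ on the lattice $\{0<x_1\leqslant\cdots\leqslant x_n,\ x_{d_0}\leqslant T\}$. For $\theta<\theta'$, it satisfies $p_\theta(x)p_{\theta'}(x')\leqslant p_\theta(x\wedge x')p_{\theta'}(x\vee x')$. This inequality implies that every nondecreasing statistic is stochastically larger under $p_{\theta'}$ (Karlin and Rinott, 1980). So $Y$ satisfies condition I.
\end{remark}

\begin{remark}
The nonexistence statements also hold under hybrid type-I censoring, which stops at $T$ or at the $r$th failure, whichever comes first, provided that $r\geqslant d_0$. Those data are a function of the type-I censored sample, and the conditioning event is the same.
\end{remark}

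\section{Relaxing the time constraint for exponential lifetimes}
\label{other}

Let the lifetimes now be exponential with mean $\theta$, with order statistics $X_{1:n}<\cdots<X_{n:n}$. No fixed time limit permits a bounded interval. Suppose therefore that $T\in(0,\infty)$ is drawn from a known distribution, independently of the lifetimes, and is recorded. Levels and expected widths are conditional on $D\geqslant1$, but not on $T$. The cost of the design is its expected duration
\[
W(\theta)=\E_\theta\min\{T,X_{n:n}\}.
\]
Write $v(x)=\E\min\{T,x\}$. Restricting to the event $X_1\geqslant\theta$ and using Jensen's inequality, respectively, we get
\begin{equation}\label{duration}
e^{-1}v(\theta)\leqslant W(\theta)\leqslant n\,v(\theta).
\end{equation}
Define $a_0=1$, $a_{k+1}=e^{a_k}$ and $\log^*\theta=\min\{k\geqslant0:\theta\leqslant a_k\}$. Thus $\log^*\theta$ is the number of logarithms needed to bring $\theta$ down to $1$ or below.

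\begin{lemma}\label{deadline lemma}
Let $I$ have level $1-\alpha$, and put $b(x)=\E(T;T\leqslant x)$. For all $x,\theta,\theta_0>0$,
\[
\alpha\,v(\theta)\geqslant e^{-nx/\theta}b(x)-\frac{\theta_0}{n}\,e^{nx/\theta_0}\,\P_{\theta_0}(\theta\in I,\,D\geqslant1).
\]
\end{lemma}
\begin{proof}
Let $A=\{D=1,\,T\leqslant x\}$. Then
\[
\P_\theta(A)=\E\big\{n(e^{T/\theta}-1)e^{-nT/\theta};\,T\leqslant x\big\}\geqslant\frac n\theta\,e^{-nx/\theta}b(x),
\]
and
\[
\P_\theta(\theta\notin I,\,A)\leqslant\alpha\,\P_\theta(D\geqslant1)=\alpha\,\E(1-e^{-nT/\theta})\leqslant\alpha\,\frac n\theta\,v(\theta).
\]
On $A$, the total time on test is at most $nx$. The likelihood ratio of $\theta$ to $\theta_0$ is therefore at most $(\theta_0/\theta)e^{nx/\theta_0}$ there, and
\[
\P_\theta(\theta\in I,\,A)\leqslant\frac{\theta_0}\theta\,e^{nx/\theta_0}\,\P_{\theta_0}(\theta\in I,\,D\geqslant1).
\]
Add the last two bounds, compare with the first, and multiply by $\theta/n$.
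\end{proof}

\begin{theorem}\label{logstar}
Let $n\geqslant1$ and $0<\alpha<1$.

(a) An almost surely bounded interval of level $1-\alpha$ exists if and only if $\E T=\infty$.

(b) If an interval of level $1-\alpha$ has finite expected width at some $\theta_0$, there is $c>0$ such that $W(\theta)\geqslant c\,\alpha^{-\log^*\theta}$ for all $\theta\geqslant1$.

(c) There is a distribution of $T$ such that $W(\theta)\leqslant C\alpha^{-\log^*\theta}$ for some $C$ and all $\theta\geqslant1$, and such that an exact interval $(0,U]$ of level $1-\alpha$ has finite expected width at every $\theta$.
\end{theorem}
\begin{proof}
(a) If $I$ is almost surely bounded, then $\P_{\theta_0}(\theta\in I,\,D\geqslant1)\to0$ as $\theta\uparrow\infty$. Letting first $\theta$ and then $x$ tend to infinity in Lemma \ref{deadline lemma} gives $\alpha\E T\geqslant\E T$. Hence $\E T=\infty$.

Conversely, let $\E T=\infty$. The conditional CDF of $X_{1:n}$, given $D\geqslant1$, is
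\begin{equation}\label{first failure}
F(y;\theta)=\frac{\int_0^ye^{-nx/\theta}\,\P(T>x)\dd x}{\int_0^\infty e^{-nx/\theta}\,\P(T>x)\dd x}.
\end{equation}
This is an exponential family, so $F(y;\theta)$ is continuous and strictly decreasing in $\theta$. It tends to $1$ as $\theta\downarrow0$. It tends to $0$ as $\theta\uparrow\infty$, because the denominator tends to $\E T$. The solution $U$ of $F(X_{1:n};U)=\alpha$ is therefore finite, and $(0,U]$ is exact.

(b) By Fubini's theorem, $\P_{\theta_0}(\theta\in I,\,D\geqslant1)$ is integrable in $\theta$. So the interval $[e^{x^2}/2,e^{x^2}]$ contains a point $\theta$ at which this probability is $O(e^{-x^2})$. Apply Lemma \ref{deadline lemma} at that point. Since $b(x)\leqslant x$ and $v$ is nondecreasing,
\[
\alpha\,v(e^{x^2})\geqslant b(x)-1/x\quad\mbox{for all large $x$}.
\]
For $y\geqslant1$ we also have
\[
v(y)\leqslant b(y^2)+y\,\P(T>y^2)\leqslant b(y^2)+v(y^2)/y\leqslant b(y^2)+v(e^{y^4})/y .
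\]
Take $x=y^2$, and note that $y^{-2}\leqslant v(y)/y$ for large $y$. We obtain $y_0\geqslant2$ such that
\[
v(e^{y^4})\geqslant\frac1\alpha\cdot\frac{1-1/y}{1+1/(\alpha y)}\,v(y),\qquad y\geqslant y_0 .
\]
Put $y_{k+1}=\exp(y_k^4)$. Since $\sum_k1/y_k<\infty$, iteration gives $v(y_k)\geqslant c_1\alpha^{-k}$ with $c_1>0$.

Choose $j$ with $5y_0^4\leqslant a_j$. Since $5y_{k+1}^4\leqslant\exp(5y_k^4)$, induction gives $5y_k^4\leqslant a_{k+j}$ for all $k$. For $y_k\leqslant\theta<y_{k+1}$, we thus have $\log^*\theta\leqslant k+j+1$ and $v(\theta)\geqslant c_1\alpha^{-k}$. The claim follows from \eqref{duration}, after decreasing the constant to cover $1\leqslant\theta<y_0$.

(c) Put $B_k=\alpha^{-k}k/(k+1)$ for $k\geqslant0$, and let
\[
\P(T=a_k^4)=c_0\,\frac{B_k-B_{k-1}}{a_k^4},\qquad k\geqslant1,
\]
where $c_0$ is the normalizing constant. Since $\sum_j\alpha^{-j}/a_j<\infty$, we have
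\begin{equation}\label{v bounds}
v(a_k^4)\geqslant c_0B_k,\qquad
v(a_k^2)\leqslant c_0B_{k-1}+c_0a_k^2\sum_{j\geqslant k}\frac{\alpha^{-j}}{a_j^4}=c_0B_{k-1}+O(1/a_k).
\end{equation}
The first bound shows that $\E T=\infty$. The second, together with \eqref{duration}, gives the stated bound on $W$.

Take $U$ from part (a). By \eqref{first failure} and \eqref{v bounds},
\[
F(a_k^2;a_k^8)\leqslant\frac{v(a_k^2)}{\exp(-n/a_k^4)\,v(a_k^4)}
\leqslant\frac{B_{k-1}}{B_k}+O(1/a_k)=\alpha\Big(1-\frac1{k^2}\Big)+O(1/a_k).
\]
This is less than $\alpha$ for all $k\geqslant k_0$, say. For such $k$, $X_{1:n}\leqslant a_k^2$ implies $U\leqslant a_k^8$. Since $\P(T>x)$ is nonincreasing, \eqref{first failure} also gives $1-F(y;\theta)\leqslant e^{-ny/\theta}$. Hence, for every $\theta$,
\[
\E_\theta(U\,|\,D\geqslant1)\leqslant a_{k_0}^8+\sum_{k\geqslant k_0}a_{k+1}^8e^{-na_k^2/\theta}
=a_{k_0}^8+\sum_{k\geqslant k_0}e^{8a_k-na_k^2/\theta}<\infty. \qedhere
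\]
\end{proof}

An exact two-sided interval is obtained by using part (c) with $\alpha_2$ in place of $\alpha$ and solving $F(X_{1:n};\theta)=1-\alpha_1$ for the lower limit.

The independence of the time limit from the failures is essential in Theorem \ref{logstar}. Let $T$ be fixed again, and change type-I censoring in one respect: if exactly one item has failed by time $T$, continue until the second failure. This is the hybrid type-II scheme of Childs et al.~(2003) with $r=2$, except that it is abandoned at $T$ when $D=0$.

\begin{proposition}\label{second failure}
Let $n\geqslant2$. Under the modified scheme, the conditional CDF of the MLE given $D\geqslant1$ satisfies conditions I and II. The resulting exact interval is nonempty and has finite expected width at every $\theta$. The expected duration is at most $T+nT/(n-1)$ for every $\theta$.
\end{proposition}
\begin{proof}
Given $D\geqslant1$, the test ends at $\tau=\max\{T,X_{2:n}\}$, and the MLE is
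\[
\hat\theta=\frac{\sum_{i=1}^n\min\{X_{i:n},\tau\}}{\max\{D,2\}}.
\]
It is a nondecreasing function of the spacings of the sample. Conditionally on $X_{1:n}\leqslant T$, these are independent and stochastically increasing in $\theta$. This gives condition I.

The conditional CDF $F(y;\theta)$ of $\hat\theta$ is continuous in both arguments, and
\[
\frac{(n-1)(X_{2:n}-X_{1:n})}{n}\leqslant\hat\theta\leqslant\sum_{i=1}^nX_i .
\]
The upper bound shows that $\hat\theta$ is integrable and that $F(y;\theta)\to1$ as $\theta\downarrow0$. The numerator of the lower bound is exponential with mean $\theta$ and independent of $X_{1:n}$, so $F(y;\theta)\leqslant ny/\theta$. Thus condition II holds and $\sup I^*\leqslant n\hat\theta/\alpha_2$. Finally, the expected time spent after $T$ is $\P_\theta(D=1)\,\theta/(n-1)\leqslant nT/(n-1)$.
\end{proof}

\section{Discussion}
\label{discussion}

Under the assumptions of Theorems \ref{main} and \ref{life}(b), the questions of Balakrishnan, Cramer and Iliopoulos (2014) are answered by the envelope of the mean excess function. If the envelope does not tend to zero, every interval is unbounded with positive probability. If it tends to zero but the relevant integral diverges, bounded intervals exist, yet all intervals have infinite expected width. If the integral converges, pivoting the CDF already gives finite expected width. The middle case includes lognormal lifetimes. It is easy to overlook in a simulation study, because every computed interval is finite although the average width diverges as the number of replications grows.

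The statistics pivoted in Theorems \ref{tail}--\ref{logstar} were chosen to settle existence, and we make no claim about their efficiency. When $I^*$ has finite expected width, any other interval inherits this property on being intersected with a version of $I^*$ of very high level, at an arbitrarily small cost in coverage. Width also depends on the parametrization. For the exponential failure rate $1/\theta$, Koley and Kundu (2017) consider intervals that do not condition on $D\geqslant1$.

Three cases are not settled here. One is the level $1/2$ itself, for irregular baselines. Another is the expected width under one-sided truncation when (A) fails. The third is that of several observations from an irregular baseline, where Remark \ref{two} shows that the fine structure of the density matters.

\section*{References}

\begin{description}\setlength{\itemsep}{-.5ex}
\item Balakrishnan, N., Cramer, E., Iliopoulos, G.~(2014). On the method of pivoting the CDF for exact confidence intervals with illustration for exponential mean under life-test with time constraints, arXiv:1402.2094.
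\item Barlow, R.E., Madansky, A., Proschan, F., Scheuer, E.~(1968). Statistical estimation procedures for the ``burn-in'' process, {\it Technometrics}, 10, 51--62.
\item Casella, G., Berger, R.L.~(2002). {\it Statistical Inference}, Second edition, Duxbury Press.
\item Childs, A., Chandrasekar, B., Balakrishnan, N., Kundu, D.~(2003). Exact likelihood inference based on Type-I and Type-II hybrid censored samples from the exponential distribution, {\it Annals of the Institute of Statistical Mathematics}, 55, 319--330.
\item Dufour, J.-M.~(1997). Some impossibility theorems in econometrics with applications to structural and dynamic models, {\it Econometrica}, 65, 1365--1387.
\item Gleser, L.J., Hwang, J.T.~(1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models, {\it Annals of Statistics}, 15, 1351--1362.
\item Karlin, S., Rinott, Y.~(1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, {\it Journal of Multivariate Analysis}, 10, 467--498.
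\item Kivaranovic, D., Leeb, H.~(2020). A (tight) upper bound for the length of confidence intervals with conditional coverage, arXiv:2007.12448.
\item Kivaranovic, D., Leeb, H.~(2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints, {\it Journal of the American Statistical Association}, 116, 845--857.
\item Koley, A., Kundu, D.~(2017). Interval estimation of the unknown exponential parameter based on time truncated data, arXiv:1703.01051.
\item Le Cam, L.~(1973). Convergence of estimates under dimensionality restrictions, {\it Annals of Statistics}, 1, 38--53.
\item Pratt, J.W.~(1961). Length of confidence intervals, {\it Journal of the American Statistical Association}, 56, 549--567.
\item Tian, X., Taylor, J.~(2018). Selective inference with a randomized response, {\it Annals of Statistics}, 46, 679--710.
\end{description}

\end{document}
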